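# A Damping Barrier for Time-Invariant Probabilistic Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic exponential integrators obtain L-stability by building the linear part of an ODE into their Gaussian prior. This guarantee concerns the exactly initialized test equation and leaves open how fast perturbations die out. We study this question for the continuous-time posterior mean on the forced test equation, on a uniform infinite grid and in the stiff limit. If the prior is time-invariant, has a spectral density, and does not depend on the step size, then stiff order $p$ forces a damping factor of at least $r_{\lceil p/2\rceil}$ per step. Here $r_1=0$, $r_2=2-\sqrt3$, and $r_q\to1$. The prior may be non-Markovian and may depend arbitrarily on the stiffness. The integrated Ornstein–Uhlenbeck prior attains the bound, and complete damping limits the order to two. Neither time-invariance nor step-independence can be dropped. In particular, one fixed time change of the driving noise gives exponential integrators of arbitrarily high order which, for small steps and in the stiff limit, forget a perturbation after a bounded number of steps.

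## 1 Introduction

Probabilistic numerical solvers treat an ordinary differential equation (ODE) as an inference problem. They condition a Gaussian prior on the equation at a set of grid points, and their numerical properties then follow from the prior. With an integrated Wiener process (IWP), the resulting filter is a multistep method in Nordsieck form [14], and with exact linearization it is A-stable [18]. Bosch, Hennig and Tronarp [6] replaced this prior by an integrated Ornstein–Uhlenbeck process (IOUP) whose rate is the linear part of the ODE. Their *probabilistic exponential integrator* is L-stable, and it remains the L-stable reference method in recent work on stiff problems [4].

The stability proof in [6] follows a single trajectory: started from exact derivatives, the solver reproduces the solution of $\dot y=-\lambda y$. A solver that carries several derivatives has further modes, and errors in the data excite them. Classic stiff solvers can suppress these modes too. As $\lambda\to\infty$, a backward differentiation formula forgets a perturbation after finitely many steps [7]. It is natural to ask whether a better prior can do the same at high order.

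In this paper we show that no time-invariant prior with a spectral density can, unless it is tuned to the step size. Within this class the IOUP is optimal. The limiting constants are roots of the Euler–Frobenius polynomials, which are known from cardinal splines [15] and from fast sampling of a fixed finite-dimensional system [1]. Those results start from a given differential operator. Our priors need not come from one, and they may change with $\lambda$. The main step is to prove that geometric damping forces such an operator to appear at small scales. This is a partial converse to Bejancu's theorem [2] that the Lagrange functions of integer-order Matérn kernels decay exponentially, uniformly in the grid spacing. It also resembles the spectral characterization of the Markov property by Levinson and McKean [11].

**Contributions** Our main result is a sharp lower bound on damping at a given stiff order, for time-invariant, step-independent priors with a spectral density (Theorem 3). It rests on a rigidity result (Proposition 2) and is attained by the IOUP (Proposition 1). We then construct two families of priors that pass the barrier at arbitrarily high order. The first runs the IOUP on a multifractal clock and has no knowledge of the step size (Theorem 4). The second is time-invariant but depends on the step size (Proposition 5).

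## 2 Stiff ODE solutions as Gaussian interpolation

### 2.1 The forced test equation

We consider the Prothero–Robinson problem [12] in the form

$$\dot y(t)=-\lambda\,(y(t)-b(t)),\qquad \lambda>0, \tag{1}$$

on the grid $t_k=kh$. With $u:=y+\dot y/\lambda$, conditioning on the ODE at $t_k$ means observing $u(t_k)=b(t_k)$. The problem is affine, so inference is exact, and the `EKL`, `EK1` and Rosenbrock variants of [6] coincide. We write $\bar y$ for the posterior mean of $y$.

The $q$-times integrated Ornstein–Uhlenbeck prior for (1) is

$$\mathrm dy^{(i)}=y^{(i+1)}\,\mathrm dt\quad(i<q),\qquad \mathrm dy^{(q)}=-\lambda y^{(q)}\,\mathrm dt+\kappa\,\mathrm dW(t). \tag{2}$$

It gives $\mathrm du^{(q-1)}=(\kappa/\lambda)\,\mathrm dW$, so $u$ is a $(q-1)$-times integrated Wiener process.

### 2.2 Time-invariant priors

We describe a general prior by the spectral density of $u$.

**Definition 1.** A *time-invariant prior* is a family $(S_\lambda)_{\lambda>0}$ of even Borel functions $S_\lambda:\mathbb R\to[0,\infty)$, each integrable outside some bounded interval. It is *step-independent* if the same family is used for all $h$.

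This covers stationary Gaussian processes with a spectral density, as well as their repeated integrals. No regularity in $\lambda$ or in the frequency is assumed. The IOUP has $S_\lambda(\omega)\propto\omega^{-2q}$.

To exclude effects from the ends of the time interval, we work on the grid $h\mathbb Z$. The posterior mean is then given by the Wiener–Kolmogorov interpolation formula (see [16]), which we take as the definition of the solver. With $\hat G(\theta)=\int G(s)e^{-i\theta s}\,\mathrm ds$ and $0/0:=0$, it reads

$$\bar y(t)=\sum_{k\in\mathbb Z}b(t_k)\,G_{h,\lambda}(t/h-k), \tag{3}$$

$$\hat G_{h,\lambda}(\theta)=\frac{\psi_{h,\lambda}(\theta)}{1+i\theta/(h\lambda)},\qquad \psi_{h,\lambda}(\theta)=\frac{S_\lambda(\theta/h)}{\sum_{k\in\mathbb Z}S_\lambda((\theta+2\pi k)/h)}. \tag{4}$$

Thus $G_{h,\lambda}(s)$ is the effect of a unit error in one datum, $s$ steps away. Since $\psi_{h,\lambda}\ge0$ and $\int\psi_{h,\lambda}\le2\pi$, we always have $|G_{h,\lambda}|\le1$.

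### 2.3 Damping and order

Fix any non-increasing function $\Lambda(h)\ge h^{-2}$, and call the pair $(h,\lambda)$ *stiff* if $\lambda\ge\Lambda(h)$. All results hold for every such threshold. A prior may therefore behave badly until $\lambda$ is extremely large.

**Definition 2.** The *damping profile* and the *damping factor* of a prior are

$$D(n)=\limsup_{h\to0}\ \sup_{\lambda\ge\Lambda(h)}\int_{|s|>n}|G_{h,\lambda}(s)|\,\mathrm ds\quad(n\in\mathbb N_0),\qquad r=\limsup_{n\to\infty}D(n)^{1/n}.$$

The prior has *complete damping* if $r=0$.

Complete damping is the analogue of the requirement, part of L-stability for multistep methods, that all characteristic roots vanish at infinite stiffness.

**Definition 3.** A prior has *stiff order* $p>0$ if for every $R$ there is a $K$ with the following property. For all solutions $y(t)=e^{i\omega t}$ with $|\omega|\le R$, that is $b=(1+i\omega/\lambda)y$, and all stiff pairs with $h\le 1/K$, the series (3) converges absolutely and $\sup_t|\bar y(t)-y(t)|\le Kh^p$.

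## 3 The damping barrier

### 3.1 The integrated Ornstein–Uhlenbeck process

For the IOUP, $\psi_{h,\lambda}$ does not depend on $h$ or $\lambda$. It equals

$$\psi_q(\theta)=\frac{\theta^{-2q}}{\sum_k(\theta+2\pi k)^{-2q}}=\frac{\hat\beta_q(\theta)}{\Pi_q(\theta)},\qquad \hat\beta_q(\theta)=\Big(\frac{\sin(\theta/2)}{\theta/2}\Big)^{2q},\quad \Pi_q(\theta)=\sum_k\hat\beta_q(\theta+2\pi k).$$

We recall the following facts from [15]. The function $\beta_q$ is the B-spline of degree $2q-1$ with support $[-q,q]$. The function $\psi_q$ is the Fourier transform of the fundamental cardinal spline $\chi_q$. The Euler–Frobenius function $\Pi_q$ is a positive cosine polynomial of degree $q-1$, whose zeros in the variable $e^{i\theta}$ are simple, negative, and come in reciprocal pairs.

Let $r_q$ be the largest modulus of a zero inside the unit disc, with $r_1:=0$, and let $D_q(n)=\int_{|s|>n}|\chi_q|$. The first non-zero values are $r_2=2-\sqrt3\approx0.268$, $r_3\approx0.431$ and $r_4\approx0.535$.

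**Proposition 1** (Damping of the IOUP). *The prior (2) has stiff order $2q$, damping profile $D_q$ and damping factor $r_q$. For $q\ge2$,*

$$\pi\tan\frac{\pi}{4q}<\log\frac1{r_q}<\pi\tan\frac{\pi}{4(q-1)}. \tag{5}$$

*In particular, $r_q$ is strictly increasing and $r_q=1-\pi^2/(4q)+O(q^{-2})$.*

The proof, in Appendix A, is an application of classical spline theory. The result is consistent with the L-stability proved in [6]: when $b=0$ and the initial state is exact, the estimate of $u$ vanishes and the spline modes are never excited.

**Remark 1** (Comparison with the IWP). The $q$-times integrated Wiener process with exact linearization has $S_\lambda(\omega)\propto(1+\omega^2/\lambda^2)\,\omega^{-2q-2}$. With $z=h\lambda$, this gives

$$\hat G_{h,\lambda}=\frac{(1-i\theta/z)\,\hat\beta_{q+1}}{\Pi_{q+1}+4z^{-2}\sin^2(\theta/2)\,\Pi_q}.$$

By Wiener's lemma, $G_{h,\lambda}\to\chi_{q+1}$ in $L^1$ as $z\to\infty$. So the IWP has the same damping profile as the IOUP with one more derivative.

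### 3.2 Geometric damping forces a Markov structure at small scales

Call $(w_j,\lambda_j)_{j\ge1}$ a *zoom sequence* if $w_j\to\infty$ and, for every $a>0$, the pair $(a/w_j,\lambda_j)$ is stiff for all large $j$. An example is $w_j=j$, $\lambda_j=\Lambda(j^{-2})$.

**Proposition 2** (Rigidity). *Let a time-invariant, step-independent prior have positive stiff order and $r<1$. Then there is an $m\in\mathbb N$ such that every zoom sequence has a subsequence along which, for suitable constants $c_j>0$,*

$$c_j\,S_{\lambda_j}(w_jx)\to\frac1{P(x)}\qquad\text{for almost every }x.$$

*Here $P$ is a non-negative polynomial of degree $2q$, with $2\le2q\le m$. For every $q$ that occurs in this way, $D(n)\ge D_q(n)$ for all $n$.*

The proof is given in Appendix B. Its starting point is that the denominator of $\psi_{h,\lambda}$ in (4) is periodic. A ratio of two values of $S_\lambda$ at distance $2\pi/h$ is therefore a ratio of two values of $\psi_{h,\lambda}$, and geometric damping makes the latter analytic in the limit. Since one prior serves all step sizes, this holds at every distance, and we show that only reciprocals of polynomials remain.

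### 3.3 Optimality of the probabilistic exponential integrator

The polynomial $P$, and even its degree, may depend on the zoom sequence. Accuracy forces the degree to be large along at least one of them, which gives our main result.

**Theorem 3** (Damping barrier). *Every time-invariant, step-independent prior of stiff order $p$ satisfies*

$$r\ \ge\ r_{\lceil p/2\rceil},$$

*and the IOUP with $q=\lceil p/2\rceil$ attains equality. If $r<1$, there is moreover an integer $q\ge p/2$ such that $D(n)\ge D_q(n)$ for all $n\in\mathbb N_0$.*

The proof is given in Appendix C. Thus every prior in this class that damps geometrically is matched by an IOUP, in order and in damping at every distance. Any order above two costs $r\ge2-\sqrt3$, and complete damping requires $p\le2$. The extremal completely damped case $q=1$ is the one that [6, Proposition 2] identifies with the exponential trapezoidal rule.

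## 4 Priors that pass the barrier

Both constructions below change only the noise of the IOUP. They keep its state dimension and its prior mean, so they remain L-stable in the sense of [6].

### 4.1 A multifractal clock

Call $[i4^{-l},(i+1)4^{-l}]$, for $i,l\in\mathbb N_0$, a *4-adic interval of level $l$*. Define a measure $\mu$ on $[0,\infty)$ by giving mass one to each interval of level $0$, and by splitting the mass of each interval of level $l$ among its quarters in the proportions

$$\eta_l,\quad\tfrac12-\eta_l,\quad\tfrac12-\eta_l,\quad\eta_l,\qquad\text{where }\eta_l=\frac1{l+4}.$$

This is a variant of a construction of Kahane [9]. The clock $\tau(t)=\mu([0,t])$ is continuous and strictly increasing, and it does not depend on $h$, $\lambda$ or $q$. The *time-changed IOUP* is (2) with $W(\tau(t))$ in place of $W(t)$. It is a Gauss–Markov process, and $y$ still has $q$ continuous derivatives. Time-varying diffusions have been used before for calibration [5, 14]. Here the time dependence is fixed in advance.

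We run this solver from the exact initial state, with data at $t_1,\dots,t_N$, and consider its posterior mean on $[0,t_N]$. In Definitions 2 and 3 we take the worst case over $N$ and over the position of the perturbed datum.

**Theorem 4** (Complete damping without knowledge of the step size). *For every $q\ge1$ there are constants $C,h_0,n_0$ such that the time-changed IOUP has $D(n)=0$ for all $n\ge n_0$, and*

$$\sup_{0\le t\le t_N}|\bar y(t)-y(t)|\le\|b^{(q)}\|_\infty\,h^q\,(\log 1/h)^C$$

*for all $b\in C^q$, $h\le h_0$, $\lambda>0$ and $N\ge1$. In particular, it has complete damping and every stiff order $p<q$.*

The proof is given in Appendix D. At every small scale, the clock alternates between nearly silent stretches and short bursts of noise. The data in a silent stretch determine all derivatives of $u$, and the next burst can reset them at little cost. Almost no information crosses such a pair, and every fine grid meets one within a bounded number of steps.

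### 4.2 A step-dependent diffusion

If the step size is known, a simpler construction suffices. Define $\gamma_j>0$ by

$$\Big(\frac{\theta/2}{\sin(\theta/2)}\Big)^{2q}=\prod_{k\ge1}\Big(1-\frac{\theta^2}{(2\pi k)^2}\Big)^{-2q}=\sum_{j\ge0}\gamma_j\theta^{2j}.$$

With independent Wiener processes $W_i$ and $U_q:=0$, consider the prior

$$\dot y=-\lambda(y-U_0),\qquad \mathrm dU_i=U_{i+1}\,\mathrm dt+\sqrt{\gamma_{q-1-i}}\;h^{q-1-i}\,\mathrm dW_i,\quad 0\le i<q. \tag{6}$$

**Proposition 5.** *The time-invariant, step-dependent prior (6) has stiff order $2q$ and $D(n)=0$ for $n\ge q$.*

The proof is given in Appendix E. The ingredients here are known. Sums of integrated Wiener processes appear in [13], and the resulting kernel is the interpolating kernel of maximal order and minimal support from [3]. A different Gaussian model for multistep formulas is given in [17].

## 5 Limitations

**Scope of the barrier** Theorem 3 concerns the smoothed, continuous-time mean of exact Gaussian inference on a uniform infinite grid. It does not cover data-dependent diffusions, inexact linearizations or non-uniform grids. It also makes no claim about the grid values of $\bar y$ alone. For the IOUP these tend to the data as $\lambda\to\infty$, while the oscillation remains in the derivative estimates and between grid points. The stiff order $2q$ describes the smoother on (1), and it is not a global convergence order for non-linear problems.

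**Cost of the constructions** The process noise covariance of the time-changed IOUP differs from step to step, and our bound on its damping improves only with powers of $\log(1/h)$. Theorem 4 is therefore an existence result. The prior (6) is easy to implement, but its paths $y$ have only one derivative. We have not studied the calibration of either prior.

## 6 Conclusion

We have determined the best stiff damping that a time-invariant, step-independent Gaussian prior with a spectral density can achieve at a given order. The probabilistic exponential integrator already achieves it, so larger states, non-Markovian kernels and other uses of the linear part bring no improvement within this class. Complete damping beyond order two becomes possible once the prior may depend on time or on the step size.

---

# Appendix

## A Proof of Proposition 1: Damping of the IOUP

*Profile.* By (4), $G_{h,\lambda}$ is the convolution of $\chi_q$ with the probability density $ze^{-zs}1_{s>0}$, where $z=h\lambda\ge1/h$. It tends to $\chi_q$ in $L^1$, so $D=D_q$.

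For $q=1$, $\chi_1=\beta_1$ has compact support. For $q\ge2$, the Fourier coefficients of $1/\Pi_q$ are $O(r_q^{|k|})$, so $D_q(n)=O(r_q^n)$. A smaller exponential rate would make $\psi_q$ holomorphic at its pole $\pi+i\log(1/r_q)$. Hence $r=r_q$.

*Order.* Let $y=e^{i\omega t}$ and $\omega_k=\omega+2\pi k/h$. The Fourier series of the $h$-periodic function $\bar y(t)e^{-i\omega t}$ gives

$$\bar y(t)=\sum_k\psi_q(h\omega_k)\,\frac{\lambda+i\omega}{\lambda+i\omega_k}\,e^{i\omega_kt}.$$

The weights $\psi_q(h\omega_k)$ are non-negative and sum to one. For $|h\omega|\le\pi$ the fractions have modulus at most one. Thus $|\bar y-y|\le2(1-\psi_q(h\omega))=O(|h\omega|^{2q})$.

*Root bounds.* The number $\log(1/r_q)$ is the first positive zero of

$$v\mapsto\sum_{k\in\mathbb Z}(\pi+iv+2\pi k)^{-2q}=2\sum_{k=1,3,5,\dots}(k^2\pi^2+v^2)^{-q}\cos\Big(2q\arctan\frac v{k\pi}\Big).$$

For $0\le v\le\pi\tan(\pi/(4q))$, the first term is non-negative and all others are positive. At $v=\pi\tan(\pi/(4q-4))\le\pi$, the first cosine equals $-\sin(\pi/(2q-2))\le-1/(q-1)$. After division by $(\pi^2+v^2)^{-q}$, the remaining terms have total modulus at most

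$$\sum_{k=3,5,\dots}\Big(\frac2{k^2+1}\Big)^q\le5^{1-q}\sum_{k=3,5,\dots}\frac2{k^2}<\frac1{q-1}.$$

The sum is therefore negative there, which proves (5). ∎

## B Proof of Proposition 2: Rigidity

Throughout this section the prior is time-invariant and step-independent, with stiff order $p>0$ and $r<1$. We first collect three auxiliary results.

### B.1 Auxiliary results

Since $|G_{h,\lambda}|\le1$ and $r<1$, there are $C$ and $r'<1$ with $D(n)\le C(r')^n$ for all $n\ge0$. In particular, $G_{h,\lambda}\in L^1$ for stiff pairs with small $h$. For these pairs we identify $\psi_{h,\lambda}$ with its continuous version $(1+i\theta/(h\lambda))\hat G_{h,\lambda}$.

For $y=e^{i\omega t}$, the mean of $\bar y(t)e^{-i\omega t}$ over one step is $\psi_{h,\lambda}(h\omega)$. Definition 3 thus gives

$$|1-\psi_{h,\lambda}(h\omega)|\le Kh^p\qquad(|\omega|\le R) \tag{7}$$

for stiff pairs with small $h$. Define

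$$\mathcal K=\Big\{\hat G:\ |G|\le1,\ \ \hat G(0)=1,\ \ \int_{|s|>n}|G|\le D(n)\text{ for all }n\in\mathbb N_0\Big\}.$$

**Lemma B.1.** *The functions in $\mathcal K$ are holomorphic and uniformly bounded on a common strip around $\mathbb R$, and $\mathcal K$ is compact under locally uniform convergence there. If $(h_j,\lambda_j)$ are stiff and $h_j\to0$, then a subsequence of $\psi_{h_j,\lambda_j}$ converges locally uniformly on $\mathbb R$ to an element of $\mathcal K$.*

*Proof.* The geometric bound on $D$ gives holomorphy and boundedness. For the other claims, take a weak-$*$ convergent subsequence $G_j\to G$ in $L^\infty$. The tail bounds pass to $G$ by lower semicontinuity. For each $n$, the transforms of $G_j1_{[-n,n]}$ converge locally uniformly on $\mathbb R$, and the remainders have $L^1$ norm at most $D(n)+o(1)$. Hence $\hat G_j\to\hat G$ locally uniformly on $\mathbb R$.

For a sequence in $\mathcal K$, Vitali's theorem extends the convergence to the strip. For $G_j=G_{h_j,\lambda_j}$, we have $h_j\lambda_j\to\infty$, so $\psi_{h_j,\lambda_j}$ has the same limit, and $\hat G(0)=1$ by (7). ∎

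Write $T_\lambda(w)=\int_w^\infty S_\lambda$ and $I_\lambda(a)=\operatorname{ess\,inf}_{[0,a]}S_\lambda$.

**Lemma B.2.** *There is a $\delta\in(0,\frac12]$ such that, for all large $w$ and all $\lambda\ge\Lambda(1/w)$,*

$$T_\lambda(w)\le w\,I_\lambda(\delta w). \tag{8}$$

*For every $R>0$ there is a $K_R$ such that, for all large $w$ and all $\lambda\ge\Lambda(1/w)$,*

$$T_\lambda(w)\le K_R\,w^{1-p}\,I_\lambda(R). \tag{9}$$

*Proof.* The steps $h=2\pi/\Omega$ with $\Omega\in[w/2,w]$ all form stiff pairs with $\lambda$. Suppose that $\psi_{h,\lambda}(hx)\ge1-\varepsilon$ for these steps and all $x\in[0,a]$, where $\varepsilon\le\frac12$ and $a\le w/2$. Then (4) gives

$$\sum_{k\ge1}S_\lambda(x+k\Omega)\le2\varepsilon S_\lambda(x)$$

for almost every $(x,\Omega)$. Integrating over $\Omega$ yields, for almost every $x\in[0,a]$,

$$\int_{w/2}^\infty S_\lambda(x+\xi)\sum_{\xi/w\le k\le2\xi/w}\frac1k\;\mathrm d\xi\le\varepsilon wS_\lambda(x).$$

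With $n=\lfloor2\xi/w\rfloor\ge1$, the inner sum contains all $k$ with $\lfloor n/2\rfloor<k\le n$, so it is at least $\frac12$. Therefore $T_\lambda(w)\le2\varepsilon wI_\lambda(a)$.

By Lemma B.1 there is a $\delta\in(0,\frac12]$ such that $\psi_{h,\lambda}\ge\frac12$ on $[0,4\pi\delta]$ for all stiff pairs with small $h$. Otherwise some limit in $\mathcal K$ would be at most $\frac12$ at zero. Taking $\varepsilon=\frac12$ and $a=\delta w$ gives (8). By (7) we may also take $\varepsilon=K(4\pi/w)^p$ and $a=R$, which gives (9). ∎

**Lemma B.3.** *Let $f_j:\mathbb R\to\mathbb R$ be Borel functions. Suppose that for every $a>0$ the sequence $f_j(\cdot+a)-f_j$ is relatively compact under local convergence in measure. Then so is $f_j-b_j$, for suitable constants $b_j$.*

*Proof.* A sequence $g_j$ is relatively compact in this topology if and only if two conditions hold on every bounded interval $B$:

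1. $\sup_j|\{x\in B:|g_j(x)|>M\}|\to0$ as $M\to\infty$.
2. $\sup_j|\{x\in B:|g_j(x+s)-g_j(x)|>\varepsilon\}|\to0$ as $s\to0$, for each $\varepsilon>0$.

Necessity follows by approximation with finite nets. Sufficiency follows from the Kolmogorov–Riesz theorem applied to $\arctan g_j$.

By translation, the hypothesis also holds for $a<0$. Fix $B\supset[0,1]$, let $X,X'$ be independent and uniform on $B$, and set $d_{j,s}=f_j(\cdot+s)-f_j$. Apply the two conditions to $f_j(\cdot+a)-f_j$ and integrate over $a\in B-B$. Dominated convergence shows that, uniformly in $j$, the variable $f_j(X)-f_j(X')$ is bounded in probability and $d_{j,s}(X)-d_{j,s}(X')\to0$ in probability as $s\to0$.

Let $b_j$ be a median of $f_j$ on $[0,1]$, and put $g_j=f_j-b_j$. The first statement gives condition 1 for $g_j$. The second shows that $d_{j,s}-e_{j,s}\to0$ in measure on $B$, uniformly in $j$, where $e_{j,s}$ is a median of $d_{j,s}$ on $B$.

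Suppose that $|e_{j,s}|$ stayed bounded away from zero along a sequence of pairs $(j,s)$ with $s\to0$. By condition 1, so would

$$\Big|\int_B\big(\arctan g_j(x+s)-\arctan g_j(x)\big)\,\mathrm dx\Big|.$$

But this quantity is at most $\pi|s|$. Hence $e_{j,s}\to0$ uniformly in $j$, and condition 2 holds. ∎

### B.2 Proof of Proposition 2

Fix a zoom sequence and put $S_j(x)=S_{\lambda_j}(w_jx)$. For $\Omega>0$, let $\psi_j^\Omega$ be $\psi_{h,\lambda_j}$ with $h=2\pi/(\Omega w_j)$. Then

$$\psi_j^\Omega(2\pi x/\Omega)=\frac{S_j(x)}{\sum_kS_j(x+k\Omega)}\qquad\text{for almost every }x, \tag{10}$$

and Lemma B.1 applies to $(\psi_j^\Omega)_j$ for each fixed $\Omega$.

**Step 1: A limiting density exists.** Suppose that $\psi_j^\Omega\to\psi\in\mathcal K$ along a subsequence. The zeros of $\psi$ are isolated. So, for almost every $x$, (10) shows that $S_j(x)>0$ for large $j$ and that

$$\frac{S_j(x+\Omega)}{S_j(x)}\to\frac{\psi(2\pi x/\Omega+2\pi)}{\psi(2\pi x/\Omega)}\in(0,\infty).$$

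Thus Lemma B.3 applies to $f_j=\log S_j$, with $f_j:=0$ where $S_j=0$. After passing to a subsequence, there are $c_j>0$ such that $c_jS_j\to S$ almost everywhere, with $0<S<\infty$.

For each $\Omega$, choose a limit point $\psi^\Omega\in\mathcal K$ of $\psi_j^\Omega$ along this subsequence. With $\rho_\Omega(\theta)=\psi^\Omega(\theta+2\pi)/\psi^\Omega(\theta)$, we obtain

$$S(x+\Omega)=\rho_\Omega(2\pi x/\Omega)\,S(x)\qquad\text{for almost every }x. \tag{11}$$

**Step 2: Its reciprocal is a polynomial.** All $\psi\in\mathcal K$ satisfy $|\psi|\ge\frac12$ on a fixed disc $|\theta|<\theta_0$. On this disc, the quotients $\psi(\cdot+2\pi)/\psi$ form a compact family of holomorphic functions, none of which vanishes identically. By compactness there are $m\in\mathbb N$ and $c>0$, depending only on $\mathcal K$, such that each quotient has a Taylor coefficient of index at most $m$ and modulus at least $c$.

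Take distinct points $x_0,\dots,x_{m+1}$ and let $a_i=\prod_{k\ne i}(x_i-x_k)^{-1}$. These divided-difference weights annihilate polynomials of degree at most $m$. On bounded sets, $\rho_\Omega(2\pi x/\Omega)$ differs by $O(\Omega^{-m-1})$ from a polynomial in $x$ of degree at most $m$. For large $\Omega$, this polynomial has a coefficient of modulus at least $c\,\Omega^{-m}$. Hence there are positive constants $\Omega_0,c',C'$, depending on the points, such that for $\Omega\ge\Omega_0$,

$$c'\Omega^{-m}\le\sum_i|\rho_\Omega(2\pi x_i/\Omega)|\le C',\qquad\Big|\sum_ia_i\,\rho_\Omega(2\pi x_i/\Omega)\Big|\le C'\Omega^{-m-1}. \tag{12}$$

On the region $2\pi|x|<\theta_0\Omega$, the function $\rho_\Omega(2\pi x/\Omega)$ is jointly measurable, because it is the limit of local averages in $x$ of $S(x+\Omega)/S(x)$. By Fubini's theorem, for almost every choice of the points, (11) holds at each $x_i$ for almost all large $\Omega$. Fix such a choice, enlarge $\Omega_0$ if necessary, and set

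$$H_i(\sigma)=\int_{\Omega_0}^\infty\Omega^me^{-\Omega/\sigma}S(x_i+\Omega)\,\mathrm d\Omega=e^{x_i/\sigma}\int_{\Omega_0+x_i}^\infty(\xi-x_i)^me^{-\xi/\sigma}S(\xi)\,\mathrm d\xi.$$

By (11) and (12) these integrals are finite, and as $\sigma\to\infty$,

$$\sum_iH_i(\sigma)\ge c''\sigma,\qquad\sum_ia_i\frac{H_i(\sigma)}{S(x_i)}=O(\log\sigma), \tag{13}$$

with $c''>0$. In the second expression for $H_i$, any bounded range of $\xi$ contributes $O(1)$, and $(\xi-x_i)^m/\xi^m\to1$ as $\xi\to\infty$. Together with the first part of (13), this gives $H_i(\sigma)/H_0(\sigma)\to1$. Dividing the second part by $H_0(\sigma)$ then yields

$$\sum_i\frac{a_i}{S(x_i)}=0.$$

This holds for almost every choice of points. Fixing $x_1,\dots,x_{m+1}$ and varying $x_0$ shows that $1/S$ agrees almost everywhere with a polynomial $P$ of degree at most $m$.

Since $P\ge0$, its degree is an even number $2q$. If $P$ were constant, (11) would make $\psi^\Omega$ periodic. This is impossible, because $\psi^\Omega(0)=1$ and $\psi^\Omega$ vanishes at infinity. So $q\ge1$.

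**Step 3: The limit contains a cardinal spline.** Almost-everywhere convergence implies, for every $a>0$,

$$\limsup_j\ \operatorname*{ess\,inf}_{[0,a]}c_jS_j\le\frac1{\max_{[0,a]}P}. \tag{14}$$

Combining this with (8) at $w=aw_j$ gives

$$\limsup_j\int_a^\infty c_jS_j\le\frac a{\max_{[0,\delta a]}P},$$

which tends to zero as $a\to\infty$. By evenness the same holds on the negative axis. So no mass escapes to infinite frequency, and $\sum_kc_jS_j(x+k\Omega)\to\sum_k1/P(x+k\Omega)$ locally in measure. From (10) we conclude that

$$\psi^\Omega(\theta)=\frac{P(\Omega\theta/2\pi)^{-1}}{\sum_kP(\Omega(\theta+2\pi k)/2\pi)^{-1}}\qquad\text{for almost every }\theta.$$

As $\Omega\to\infty$ through the integers, the right-hand side tends to $\psi_q(\theta)$ for all $\theta\notin2\pi\mathbb Z$. Since $\mathcal K$ is compact, $\psi_q\in\mathcal K$. By the definition of $\mathcal K$, this gives $D_q(n)\le D(n)$ for all $n$. ∎

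## C Proof of Theorem 3: The damping barrier

For $r\ge1$ the lower bound is trivial, so assume $r<1$. Let $d\in[2,m]$ be the largest degree of a polynomial $P$ that arises in Proposition 2. It suffices to prove $d\ge p$. Indeed, Proposition 2 then gives $D\ge D_q$ with $q=d/2\ge\lceil p/2\rceil$, and Proposition 1 gives both $r\ge r_q\ge r_{\lceil p/2\rceil}$ and the case of equality.

Suppose instead that $d<d'<p$ for some $d'$. By equivalence of norms, every non-negative polynomial of degree at most $d$ satisfies $P(x)\le Cx^d\max_{[0,\delta]}P$ for $x\ge1$, where $C$ depends only on $d$ and $\delta$. We can therefore fix $M>1$ such that all such $P\ne0$ satisfy

$$\int_M^\infty\frac{\mathrm dx}{P(x)}>\frac{M^{1-d'}}{\max_{[0,\delta]}P}. \tag{15}$$

We claim that there is a $w_0\ge1$ with

$$T_\lambda(Mw)>M^{1-d'}\,w\,I_\lambda(\delta w)\qquad\text{whenever }w\ge w_0,\ \lambda\ge\Lambda\big(1/(w_0w)\big). \tag{16}$$

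Otherwise there are counterexamples with $w_j\ge j$ and $\lambda_j\ge\Lambda(1/(jw_j))$. They form a zoom sequence, and they satisfy

$$\int_M^\infty S_j\le M^{1-d'}\operatorname*{ess\,inf}_{[0,\delta]}S_j.$$

Multiply by $c_j$ and pass to the subsequence of Proposition 2. Fatou's lemma and (14) then contradict (15). This proves the claim.

Enlarge $w_0$ so that (8) holds for $w\ge w_0$. Given $n\ge1$, choose $\lambda=\Lambda(M^{-n}w_0^{-2})$. By (16) and (8),

$$T_\lambda(M^{i+1}w_0)>M^{1-d'}\,T_\lambda(M^iw_0)\qquad(1\le i<n).$$

We chain these inequalities, starting from (16) at $w=w_0$, and then apply (9) with $R=\delta w_0$. For all large $n$,

$$M^{n(1-d')}\,w_0\,I_\lambda(\delta w_0)<T_\lambda(M^nw_0)\le K_R\,(M^nw_0)^{1-p}\,I_\lambda(\delta w_0).$$

The strict inequality forces $I_\lambda(\delta w_0)>0$. Dividing by it gives $M^{n(p-d')}<K_Rw_0^{-p}$, which is false for large $n$. ∎

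## D Proof of Theorem 4: The time-changed IOUP

In this section, positive constants $c,C$ depend only on $q$ and may change from line to line. The step $h$ is small enough in terms of $q$.

### D.1 The posterior mean as an energy minimizer

Call $v$ *admissible* if it is the sum of a polynomial of degree less than $q$ and a function

$$\int_0^t\frac{(t-s)^{q-1}}{(q-1)!}\,g(s)\,\mu(\mathrm ds),\qquad g\in L^2(\mu).$$

Its *energy* on a set $I$ is $E_v(I)=\int_Ig^2\,\mathrm d\mu$, and its *jet* at $x$ is $\mathbf j_v(x)=(h^iv^{(i)}(x))_{0\le i<q}$. Admissible functions can be joined at any point where their jets agree.

Under the time-changed IOUP, $\mathrm du^{(q-1)}$ is a multiple of white noise with control measure $\mu$. The posterior mean $\bar u$ is therefore the admissible function of least total energy with the prescribed initial jet and the prescribed values at $t_1,\dots,t_N$ [10].

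For $1\le k\le N$, let $v_k$ be the minimizer with zero initial jet, value $1$ at $t_k$, and value $0$ at the other data points. Let $v_0$ be the minimizer with zero data and any given initial jet of norm at most one. We will prove that

$$|v_k(t)|\le(\log1/h)^{\,C-c|t-t_k|/h}\qquad(0\le k\le N,\ 0\le t\le t_N). \tag{17}$$

Comparing a minimizer with a cut-off version of itself is a standard route to exponential decay [8]. The role of the clock is to make the contraction factor tend to zero.

### D.2 Auxiliary results

Choose $l$ with $4(q+1)h\le4^{-l}<16(q+1)h$, and call the 4-adic intervals of level $l$ *blocks*. Put $\eta=\eta_l$, which is comparable to $1/\log(1/h)$.

**Lemma D.1.**

*(a) Let $v$ be admissible, and let $I$ be an interval of length at most $4^{-l}$. Suppose that $|v|\le A$ at $q$ grid points of $I$, or that $0\in I$ and $|\mathbf j_v(0)|\le A$. Then, for $x\in I$,*

$$|\mathbf j_v(x)|\le C\Big(A+h^{q-1}\sqrt{\mu(I)E_v(I)}\Big).$$

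*(b) Let $J$ be 4-adic with $|J|\le h$. Any two jets of norm at most $A$ at its endpoints can be joined on $J$ with energy at most $CA^2|J|^{2-2q}/\mu(J)$.*

*(c) The masses of two blocks whose indices differ by $n$ have ratio at most $\eta^{-2-\log_4(n+1)}$.*

*Proof.* (a) On $I$, the jet of $v$ differs from that of its Taylor polynomial of degree $q-1$ at $x$ by at most $Ch^{q-1}\int_I|g|\,\mathrm d\mu$. The jet of this polynomial is controlled by its values at $q$ grid points of $I$, or by its jet at $0$. The Cauchy–Schwarz inequality finishes the proof.

(b) Rescale $J$ to $[0,1]$ and $\mu|_J$ to a probability measure $\nu$. Joining the jets amounts to prescribing the first $q$ moments of $\mu(J)|J|^{q-1}g$ with respect to $\nu$, with values bounded by $CA$. We take $g$ to be a polynomial of degree less than $q$. It then suffices to bound the Gram matrix of $1,s,\dots,s^{q-1}$ in $L^2(\nu)$ from below, uniformly in $J$.

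Fix $a$ with $2^a>2q$. The $2^a$ closed intervals obtained by choosing a middle quarter $a$ times each have $\nu$-mass at least $4^{-a}$. A non-zero polynomial of degree less than $q$ has no zero on at least one of them. By compactness, every such polynomial with unit coefficient vector has modulus at least $c$ on one of them. This gives the lower bound.

(c) Consider two adjacent 4-adic intervals of the same level, at most $l$. Once their ancestors differ, the left interval descends through last quarters and the right one through first quarters. These have equal weights, so the mass ratio is at most $1/\eta$.

Now move both blocks up by $a=\min\{l,\lceil\log_4(n+1)\rceil\}$ levels. The two ancestors are equal, adjacent, or both of level $0$. Each block has between $\eta^a$ and $1$ times the mass of its ancestor, so the ratio is at most $\eta^{-a-1}$. ∎

**Lemma D.2.** *Let $E=E_{v_k}$ and $\vartheta=\eta^{1/(5q)}$, and let $I=[a,b]$ be a block. If $I\subset(t_k,t_N]$, then $E([b,\infty))\le\vartheta E([a,\infty))$. If $I\subset[0,t_k)$, then $E([0,a])\le\vartheta E([0,b])$.*

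*Proof.* Consider the first statement. Put $J_0=I$, and let $J_{i+1}$ be the second quarter of $J_i$. Then

$$4^{-i}\mu(I)\le\mu(J_i)\le2^{-i}\mu(I),$$

and the part of $I$ to the left of $J_i$ has mass at most $\eta\sum_{j<i}\mu(J_j)\le2\eta\mu(I)$.

Fix $i_0$ with $4^{i_0}\ge16(q+1)$, so that $|J_{i_0}|<h$. Let $M=\lceil\log_2(1/\eta)/(4q)\rceil$, which exceeds $i_0$ for small $h$. Choose a point $x$ and an interval $J$ as follows.

- *Case 1.* If the interior of $J_M$ contains no grid point, let $J=J_M$ and let $x$ be its left endpoint.
- *Case 2.* Otherwise, let $x$ be that grid point and let $J$ be the third quarter of $J_{i_0}$.

In both cases $J\subset[x,x+h]$, and no grid point lies strictly between $x$ and the right endpoint of $J$.

The interval $[a,x]$ contains the first quarter of $I$, and hence $q$ grid points at which $v_k$ vanishes. By Lemma D.1(a),

$$|\mathbf j_{v_k}(x)|^2\le Ch^{2q-2}\,\mu([a,x])\,E([a,x]).$$

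Define a competitor that equals $v_k$ up to $x$, continues as a polynomial up to $J$, is joined to the zero jet on $J$, and vanishes afterwards. It satisfies all constraints. Minimality of $v_k$ and Lemma D.1(b) give

$$E([x,\infty))\le C\Big(\frac h{|J|}\Big)^{2q-2}\frac{\mu([a,x])}{\mu(J)}\,E([a,x]).$$

In Case 1 the factor in front of $E([a,x])$ is at most $C4^{(2q-1)M}\eta\le C\eta^{1/(2q)}$. In Case 2 we have $|J|\ge ch$ and $\mu(J)\ge c\mu(I)$, so it is at most $C(2^{-M}+2\eta)\le C\eta^{1/(4q)}$. Both bounds are below $\vartheta$ for small $h$, which proves the first statement.

The measure $\mu$ is symmetric on each block, so the mirrored argument proves the second statement. Its competitor has zero initial jet, as required when $k\ge1$. ∎

### D.3 Proof of Theorem 4

**Total energy.** Let $I_*$ be a block containing $t_k$. Each grid cell adjacent to $t_k$ contains a 4-adic interval with length in $(h/8,h/2]$. Its level is at most $l+C$, so by Lemma D.1(c) its mass is at least $\eta^C\mu(I_*)$.

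For $k\ge1$, use these intervals to pass from $0$ to the constant $1$ before $t_k$, and back to $0$ after it. For $k=0$, use one to bring the initial polynomial to zero before $t_1$. Lemma D.1(b) and minimality give

$$E_{v_k}([0,\infty))\le\eta^{-C}h^{2-2q}/\mu(I_*). \tag{18}$$

**Pointwise decay.** Let $t\in[0,t_N]$, $n=|t-t_k|/h$ and $U=[t-qh,t]\cap[0,\infty)$. At least $cn-C$ whole blocks lie strictly between $t_k$ and $U$. Iterating Lemma D.2 and using (18) gives

$$E_{v_k}(U)\le\eta^{cn-C}h^{2-2q}/\mu(I_*).$$

Since $U$ meets at most two blocks, Lemma D.1(c) gives $\mu(U)\le\eta^{-C-\log_4(n+1)}\mu(I_*)$. Now apply Lemma D.1(a) on $U$, with $A=1$ if $n\le q$ and $A=0$ otherwise. The logarithm in the exponent is absorbed by the linear term, so $|v_k(t)|\le\eta^{cn-C}$. This proves (17).

**Accuracy.** Fix $t\in[0,t_N]$, and let $Q$ be the Taylor polynomial of $b$ at $t$ of degree $q-1$. It has zero energy, so it is reproduced exactly. The remainder $b-Q$ is at most $\|b^{(q)}\|_\infty|t-t_k|^q$ in modulus at $t_k$, and its initial jet has norm at most $C\|b^{(q)}\|_\infty(t+h)^q$. By linearity and (17),

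$$|\bar u(t)-b(t)|\le\|b^{(q)}\|_\infty\,h^q(\log1/h)^C.$$

Since $\bar y(t)-y(t)=\int_0^t\lambda e^{-\lambda(t-s)}(\bar u-b)(s)\,\mathrm ds$, the same bound holds for $\bar y-y$ and every $\lambda>0$.

**Damping.** A unit change in the $k$-th datum changes $\bar y$ by $V_k(t)=\int_0^t\lambda e^{-\lambda(t-s)}v_k(s)\,\mathrm ds$. Split this integral at $t-s=h$. With all integrals restricted to $[0,t_N]$,

$$\frac1h\int_{|t-t_k|>nh}|V_k|\le\frac1h\int_{|t-t_k|>(n-1)h}|v_k|+\frac{e^{-h\lambda}}h\int|v_k|.$$

For stiff pairs, (17) bounds the right-hand side by

$$(\log1/h)^{C-cn}+e^{-1/h}(\log1/h)^C,$$

uniformly in $k$, $N$ and $\lambda$. For $n>C/c$ this tends to zero as $h\to0$. ∎

## E Proof of Proposition 5: The step-dependent prior

Under (6), the process $u=U_0$ has spectral density proportional to $\sum_{j<q}\gamma_j(h\omega)^{2j-2q}$. In the variable $\theta=h\omega$, this is the principal part of $(2\sin(\theta/2))^{-2q}$ at zero. The difference

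$$\sum_{k\in\mathbb Z}\sum_{j<q}\gamma_j(\theta+2\pi k)^{2j-2q}-(2\sin(\theta/2))^{-2q}$$

is therefore entire and periodic, and it tends to zero as $|\operatorname{Im}\theta|\to\infty$. By Liouville's theorem it vanishes. Hence

$$\psi_{h,\lambda}(\theta)=\hat\beta_q(\theta)\sum_{j<q}\gamma_j\theta^{2j}=1-O(\theta^{2q}).$$

This is the Fourier transform of $\sum_{j<q}(-1)^j\gamma_j\beta_q^{(2j)}$, which is continuous and supported in $[-q,q]$. The arguments for the profile and the order in Appendix A now give $D(n)=0$ for $n\ge q$ and stiff order $2q$. ∎
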